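# Constant-Factor Live-Edge Approximation of Threshold Diffusion for Log-Concave Densities with Negative Slope at Zero

Claude

*Autonomous unpublished manuscript*

## Abstract

In a live-edge model, the cascade started by a set of seeds is the union of the cascades started by its members. The General Linear Threshold (GLT) model lacks this property, because influence from different seeds can combine at every node. We study the size of this effect for nonincreasing log-concave threshold densities $f$ and show that it is governed by one number, $\kappa=-f'(0)/f(0)^2$.

If every node has curvature at least $\kappa>0$, the spread of every seed set is within a factor $2/\kappa$ of its spread in one live-edge model with dependent edges. This holds on all directed networks, regardless of size, depth, degrees and cycles. Conversely, for each such density and unrestricted weights, no factor below $1/\kappa$ holds on all networks, and no finite factor holds when $\kappa=0$.

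We then prove a stability theorem. Two $n$-node models with curvature at least $\kappa$, whose single-seed trace distributions are within $\delta$ in total variation, predict every spread within a factor $4(1+4n^4\delta)/\kappa$ of each other. Consequently, polynomially many single-seed traces suffice for an $\Omega(\kappa)$-approximation to influence maximization in this class, with the graph, weights and threshold distributions all unknown. This last result bounds the sample size only, not the cost of fitting.

## 1 Introduction

A marketing or public health campaign usually starts from many people at once. The cascades available for planning it, such as the reposts of a message, often start from one person each. A diffusion model must bridge this gap by specifying how cascades from different sources combine.

In the Independent Cascade (IC), Linear Threshold (LT) and Triggering models of Kempe et al. (2003), the active nodes are those reachable from the seeds in a random graph of live edges. Cascades therefore combine by union, and the spread is a coverage function. Fast seed selection (Borgs et al., 2014) and direct learning of influence functions (Du et al., 2014) both rely on this structure.

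Kagan, Levina and Zhu (2024) introduced the GLT model, in which each node has its own threshold distribution. They showed that log-concave densities make weight estimation a convex problem, and that nonincreasing densities make the spread submodular. They also showed that GLT models need not be Triggering models. They bounded the effect of weight errors on influence maximization (IM) for bipartite graphs, and left general graphs and misspecified thresholds open. Two questions follow. How far can a GLT model be from every live-edge model? And how wrong can a model that fits single-seed traces be about larger seed sets?

Submodularity alone does not answer them. Devanur et al. (2013), building on Balcan and Harvey (2011) and Badanidiyuru et al. (2012), showed that a monotone submodular function on $n$ elements can be a factor $\Omega(n^{1/3}/\log^2 n)$ from every coverage function. They also proved the closest positive result: budget-additive functions are within $e/(e-1)$ of coverage functions. This handles one step of a concave threshold model, but applied node by node it lets losses accumulate along paths. The local-to-global theorems of Mossel and Roch (2010) and Chen (2026) hold on all graphs, but they control signs of discrete derivatives, not approximation factors. For learning, Zhang et al. (2021) solve IM from traces with independently chosen seeds, when the model is known to be IC or LT.

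We answer both questions for nonincreasing log-concave densities, in terms of the curvature $\kappa=-f'(0)/f(0)^2$.

1. **Approximation.** For each such density, the worst-case multiplicative distance from live-edge models, over all networks and weights, lies between $1/\kappa$ and $2/\kappa$ (Theorems 4.1 and 4.2). It is finite exactly when $f'(0)<0$.
2. **Stability.** If all nodes have curvature at least $\kappa>0$, single-seed trace distributions determine every spread within a factor $4/\kappa$, and this survives inverse-polynomial estimation error (Theorem 5.1). The order $1/\kappa$ is necessary (Proposition 5.1).

Both upper bounds come from one comparison theorem. We follow the activation of a node back to a seed. Along this path, other cascades may interrupt the one we are following, or may take over from it. We construct a coupling in which a single takeover, at the right place, makes all the interruptions irrelevant. This is why the length of the path does not enter the bound.

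Section 2 fixes notation and assumptions. Section 3 constructs the couplings and states the comparison theorem. Section 4 applies it to live-edge approximation, and Section 5 to misspecification and IM. Longer proofs are in the Appendix.

## 2 A framework for comparing diffusion models

Let $G=(V,E)$ be a simple directed graph with $n$ nodes, and let $P(v)$ be the set of parents of $v$. Edges have weights $b_{uv}>0$, and $b_{uv}=0$ for non-edges. Each node has an independent threshold with cdf $F_v$. For $X\subseteq V\setminus\{v\}$, put
$$B_v(X)=\sum_{u\in X}b_{uv},\qquad a_v(X)=F_v(B_v(X)).$$

The diffusion starts from $A_0=S$, and active nodes stay active. An inactive node $v$ joins $A_{t+1}$ if $B_v(A_t)$ is at least its threshold. The sequence $(A_t)$ is the *trace*, its final set is $A(S)$, and the *spread* is $\sigma(S)=\mathbb E|A(S)|$.

**Remark 1.** Kagan et al. also require the total weight entering $v$ to lie within the support of $F_v$. We do not impose this. All our upper bounds hold with or without it, and we say below how it affects the lower bounds.

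**Definition 1 (Regular model).** A cdf $F$ on $[0,\infty)$ is *regular* if it has a nonincreasing log-concave density $f$, taken right-continuous at zero. Its *curvature* is
$$\kappa(F)=-f'(0+)/f(0)^2.$$
A GLT model $M$ is regular if every $F_v$ is, and then $\kappa(M)=\min_v\kappa(F_v)$.

Curvature is unchanged by rescaling the threshold. It equals $1$ for the exponential distribution, which gives the IC model, and $(\beta-1)/\beta$ for $\operatorname{Beta}(1,\beta)$ with $\beta\ge1$. It is positive for $f(x)\propto e^{-\mu x-x^2/2}$ with $\mu>0$. It is zero for the uniform and half-normal distributions.

**Lemma 2.1.** *Let $F$ be regular with curvature $\kappa$, and let $\Lambda=-\log(1-F)$. Then $0\le\kappa\le1$, and:*

*(a) $F$ is subadditive, $\Lambda(x)/x$ is nondecreasing, and $1-F(x+y)\le(1-F(x))(1-F(y))$.*

*(b) For $z>0$ and $0\le m\le z$,*
$$m+\frac\kappa2\,(z-m)F(m)\le \frac{z\,F(m)}{F(z)}.\tag{1}$$

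**Definition 2 (Distortion).** A *coverage function* has the form $g(S)=\sum_{R\subseteq V}\nu_R\mathbf 1(S\cap R\ne\emptyset)$ with all $\nu_R\ge0$. The *distortion* of a model is the infimum of all $C$ such that $g\le\sigma\le Cg$ for some coverage function $g$.

A *live-edge model* is any random directed graph, with spread equal to the expected number of nodes reachable from $S$. Its spread is a coverage function, even if the edges are dependent or hidden nodes are added.

## 3 Coupling cascades under the GLT model

To take a union of cascades, we must place them on one probability space. We do this with random Boolean functions, a representation of threshold models studied by Chen et al. (2020). Many choices generate the same model, and we need one that treats disjoint sets of parents almost independently.

**Definition 3 (Activation rule).** A *rule* for $v$ is a random nondecreasing map $h_v$ from subsets of $V\setminus\{v\}$ to $\{0,1\}$, with $\mathbb P(h_v(X)=1)=a_v(X)$. It has *order* $\theta\ge1$ if, for all disjoint $X_1,\dots,X_c$, the numbers
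$$Q_0=1,\qquad Q_j=\mathbb P\bigl(h_v(X_1)=\dots=h_v(X_j)=0\bigr)$$
satisfy
$$Q_{c-1}^{\theta}\,a_v(X_c)\le Q_{c-1}-Q_c\le Q_{c-1}\,a_v(X_c).\tag{2}$$

Given independent rules, let an inactive node $v$ join $A_{t+1}$ when $h_v(A_t)=1$. The probability of a trace factors over the non-seed nodes. A node activated at time $t+1$ contributes $a_v(A_t)-a_v(A_{t-1})$, where $A_{-1}=\emptyset$. A node never activated contributes $1-a_v(A(S))$. This is the GLT trace distribution.

One draw of the rules thus defines $A(S)$ for all $S$ at once. It is the smallest superset of $S$ closed under the rules.

Let $E_{uv}$ and $\Theta_v$ be independent standard exponential variables. We use them in two constructions, which adapt the exponential clocks of min-hash sketching (Cohen, 1997). Infinite right-hand sides are allowed.

**Example 1 (Hazard rule).** Set $h_v(X)=1$ if some $u\in X\cap P(v)$ satisfies
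$$E_{uv}\le b_{uv}\,\frac{\Lambda_v(B_v(X))}{B_v(X)}.$$

**Example 2 (Odds rule).** Put $p_{uv}=a_v(\{u\})$, $p_v(X)=\sum_{u\in X}p_{uv}$ and $o_v(X)=a_v(X)/(1-a_v(X))$. Set $h_v(X)=1$ if some $u\in X\cap P(v)$ satisfies
$$E_{uv}\le\Theta_v\,p_{uv}\,\frac{o_v(X)}{p_v(X)}.$$

The odds rule at $X$ uses only $a_v(X)$ and the single-parent probabilities. It does not need the weights and the threshold distribution separately, which will be essential in Section 5.

**Proposition 3.1.** *In a regular model, the hazard rule is a rule of order $1$, and the odds rule is a rule of order $2$.*

We can now state the main comparison.

**Theorem 3.1.** *Let $M$ be a regular model on any directed graph, with $\kappa=\kappa(M)>0$, generated by independent rules of order $\theta$. For every seed set $S$ and node $w$,*
$$\mathbb P\Bigl(w\in\bigcup_{s\in S}A(\{s\})\Bigr)\le\mathbb P\bigl(w\in A(S)\bigr)\le\frac{2\theta}{\kappa}\,\mathbb P\Bigl(w\in\bigcup_{s\in S}A(\{s\})\Bigr).$$

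Both results are proved in Section A.2.

## 4 Live-edge approximation of the GLT model

### 4.1 Upper and lower bounds

**Theorem 4.1.** *Let $M$ be a regular model on any directed graph, with $\kappa=\kappa(M)>0$. There is a live-edge model on $V$ whose spread $\lambda$ satisfies*
$$\lambda(S)\le\sigma(S)\le\frac2\kappa\,\lambda(S)\qquad\text{for all }S\subseteq V.$$
*From any single seed, the two models have the same distribution of the final set.*

*Proof.* Draw the hazard rules, and declare a pair $(u,v)$ of distinct nodes live when $v\in A(\{u\})$. Since $v\in A(\{u\})$ implies $A(\{v\})\subseteq A(\{u\})$, the set reachable from $S$ is $\bigcup_{s\in S}A(\{s\})$. Sum Theorem 3.1 over $w$, with $\theta=1$. ∎

These live edges are dependent and need not belong to $E$. The next result shows that no construction improves the bound by more than a factor of two, for any regular distribution.

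**Theorem 4.2.** *Let $F$ be regular. Let $\Delta(F)$ be the supremum of the distortion over all finite graphs and all weights, with every threshold distributed as $F$. Then*
$$\frac1{\kappa(F)}\le\Delta(F)\le\frac2{\kappa(F)}.$$
*In particular, $\Delta(F)$ is finite if and only if $f'(0+)<0$.*

Thus half-normal thresholds can be arbitrarily far from every live-edge model, while any exponential tilt of them towards zero stays within a constant.

The lower bound uses large total incoming weights. It respects the constraint in Remark 1 when $F$ has unbounded support. For bounded support it can fail under that constraint, since uniform thresholds then give the LT model.

### 4.2 Extension to mixtures

**Corollary 4.1.** *The conclusion of Theorem 4.1 holds whenever each $F_v$ is a mixture of regular cdfs with curvature at least $\kappa>0$. In particular, the distortion is at most:*

*(a) $4$, if all threshold densities are convex and nonincreasing on $(0,\infty)$;*

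*(b) $2\beta/(\beta-1)$, if the thresholds are $\operatorname{Beta}(\alpha_v,\beta_v)$ with $\alpha_v\le1$ and $\beta_v\ge\beta>1$.*

*Proof.* Draw a mixture component independently at each node, apply Theorem 4.1 conditionally, and average.

For (a), a convex nonincreasing density is a scale mixture of $\operatorname{Beta}(1,2)$ densities (Williamson, 1956). These have curvature $1/2$.

For (b), the function $x^{\alpha_v-1}$ is a nonnegative mixture of the functions $e^{-ux}$ with $u\ge0$. So the density is a mixture of regular densities $e^{-ux}(1-x)^{\beta_v-1}/Z_u$ on $[0,1]$, with curvatures $(u+\beta_v-1)Z_u$. Since $e^{-ux}\ge(1-x)^u$, we have $Z_u\ge1/(u+\beta_v)$. Each curvature is therefore at least $(\beta-1)/\beta$. ∎

## 5 Influence maximization from single-seed traces

Let $M$ be the true model and $M'$ a fitted model on the same nodes, with spreads $\sigma$ and $\sigma'$. Their graphs, weights and threshold distributions may all differ. Write $\mathbb P_s$ and $\mathbb P'_s$ for their trace distributions from the seed $\{s\}$, and set
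$$\delta=\max_{s\in V}\operatorname{TV}(\mathbb P_s,\mathbb P'_s),\qquad\gamma=1+4n^4\delta.$$

A small $\delta$ does not force the models to agree on combinations of parents that single-seed cascades rarely produce. With many seeds, such combinations can occur at every step.

Let $\lambda'(S)=\mathbb E|\bigcup_{s\in S}A'(\{s\})|$, computed under the odds rules of $M'$. This is a coverage function, and it can be evaluated by simulating the fitted model.

**Theorem 5.1.** *Let $M$ and $M'$ be regular, with $\kappa=\kappa(M)>0$. For every $S\subseteq V$,*
$$\frac{\lambda'(S)}\gamma\le\sigma(S)\le\frac{4\gamma}\kappa\,\lambda'(S)\le\frac{4\gamma}\kappa\,\sigma'(S).\tag{3}$$
*For any budget $k$, the set $\hat S$ selected by the greedy algorithm for $\lambda'$ satisfies*
$$\sigma(\hat S)\ge\Bigl(1-\frac1e\Bigr)\frac{\kappa}{4\gamma^2}\max_{|S|\le k}\sigma(S).$$
*If also $\kappa(M')\ge\kappa$, the greedy algorithm for $\sigma'$ achieves the ratio $(1-1/e)\bigl(\kappa/(4\gamma)\bigr)^2$.*

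The dependence on curvature in (3) cannot be removed, even with unlimited single-seed data.

**Proposition 5.1.** *Let $F$ be regular and $0<C<1/\kappa(F)$. There are a GLT model with all thresholds distributed as $F$, an IC model on the same graph, and a seed set $S$, such that $\delta=0$ and $\sigma(S)>C\sigma_{\rm IC}(S)$. The weights satisfy the constraint in Remark 1.*

Finally, the accuracy that Theorem 5.1 requires is attainable from polynomially many traces, without a parametric family for the thresholds.

**Corollary 5.1.** *Let $M$ be regular with $\kappa(M)>0$, and let $\eta,\alpha\in(0,1)$. Suppose each observed trace is independent and starts from one uniformly random seed. From $\operatorname{poly}(n,1/\eta,\log(1/\alpha))$ traces, an estimator that knows only $V$ returns a regular model $M'$ with $\gamma\le1+\eta$, with probability at least $1-\alpha$. On this event, Theorem 5.1 applies to all seed sets and budgets at once.*

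The estimator searches a finite family of models, and we do not claim that it runs in polynomial time. The proofs for this section are in Section A.4.

## 6 Discussion

For regular thresholds with curvature bounded away from zero, interaction between different seeds changes the spread by a bounded factor on every network. The same condition controls extrapolation from single-seed data. Errors that such data can detect must be small, but errors that they cannot detect cost only a constant factor.

Several questions remain. Theorem 4.2 leaves a gap of two, and we expect its lower bound to be the exact value. When $\kappa=0$, we have not determined how fast the distortion can grow with $n$. Our comparison concerns final sets and does not cover spread before a deadline. It would also be useful to make the estimator in Corollary 5.1 efficient and to reduce the power of $n$ in $\gamma$.

## A Appendix

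### A.1 Section 2 Proofs

**Proof of Lemma 2.1.** All claims are scale invariant, so assume $f(0)=1$. The concave function $\log f$ has right derivative $-\kappa\le0$ at zero. Hence
$$f(x)\le f(u)\,e^{-\kappa(x-u)}\qquad(0\le u\le x).\tag{4}$$
Taking $u=0$ and integrating gives $\kappa\le1$.

(a) The function $F$ is concave with $F(0)=0$, so it is subadditive. A log-concave density has a log-concave survival function (Prékopa, 1973). Thus $\Lambda$ is convex with $\Lambda(0)=0$, which gives the other two claims.

(b) Integrating (4) gives
$$\kappa\,(F(x)-F(u))\le f(u)\bigl(1-e^{-\kappa(x-u)}\bigr)\le f(u)-f(x).$$
Since $f\le1$,
$$F(x)-xf(x)=\int_0^x\bigl(f(u)-f(x)\bigr)du\ge\kappa\int_0^x\bigl(F(x)-F(u)\bigr)f(u)\,du=\frac\kappa2F(x)^2.$$
So $(x/F(x))'\ge\kappa/2$ almost everywhere. For $m>0$, integrate from $m$ to $z$ and multiply by $F(m)$. For $m=0$, both sides of (1) vanish. ∎

### A.2 Section 3 Proofs

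**Proof of Proposition 3.1.** We omit the subscript $v$.

The hazard rule is nondecreasing because $\Lambda(x)/x$ is. It vanishes at $X$ with probability $e^{-\Lambda(B(X))}=1-a(X)$. Disjoint sets use disjoint clocks, so (2) holds with equality for $\theta=1$.

The odds rule vanishes at $X$ with probability $\mathbb Ee^{-\Theta o(X)}=1/(1+o(X))=1-a(X)$. For monotonicity, it suffices to show that $o(X)/p(X)$ does not decrease when a parent $u\notin X$ is added. We may assume $p(X)>0$ and $a(X\cup\{u\})<1$. Lemma 2.1(a) gives
$$1+o(X\cup\{u\})\ge\frac{1+o(X)}{1-p_u}\ge(1+o(X))(1+p_u).$$
It also gives $a(X)\le p(X)$, so $1+o(X)=o(X)/a(X)\ge o(X)/p(X)$. Therefore
$$o(X\cup\{u\})\ge o(X)+p_u\,\frac{o(X)}{p(X)}=p(X\cup\{u\})\,\frac{o(X)}{p(X)}.$$

For disjoint sets, $Q_c=1/(1+\sum_{j\le c}o(X_j))$. With $Q=Q_{c-1}$ and $o=o(X_c)$,
$$Q_{c-1}-Q_c=\frac{Q^2o}{1+Qo}.$$
This lies between $Q^2o/(1+o)$ and $Qo/(1+o)$, which is (2) with $\theta=2$. The cases $Q=0$ and $o=\infty$ are immediate. ∎

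The proof of Theorem 3.1 rests on a coupling at one node. It selects a parent of an active node in proportion to its weight, and relates that choice to the first of several disjoint sets that activates the node unaided.

Put $\rho=\kappa/(2\theta)$. Fix a node $v$, a set $Z$ with $z=B_v(Z)>0$, and disjoint subsets $X_1,\dots,X_k$ of $Z$. With $Q_c$ as in Definition 3, define for $U\in Z$ and $\xi\in[0,1]$
$$I=\min\{c:U\in X_c\},\qquad N=\min\{c:\xi>Q_c^\theta\},\qquad J=\min\{c:h_v(X_c)=1\},$$
where $\min\emptyset=\infty$.

**Lemma A.1.** *Conditionally on $h_v(Z)=1$, the rule $h_v$ can be coupled with a triple $(U,\xi,\chi)$ so that:*

1. *$U,\xi,\chi$ are mutually independent, with $\mathbb P(U=u)=b_{uv}/z$, $\xi\sim\operatorname{Unif}[0,1]$ and $\chi\sim\operatorname{Bernoulli}(\rho)$;*
2. *if $I<\infty$ and $I\le N$, then $J=I$;*
3. *if $N<I$ and $\chi=1$, then $J=N$.*

*Proof.* Draw the triple as in property 1. Let $r_c$ be the probability that property 2 or 3 prescribes the value $J=c$. Write $m=B_v(X_c)$ and $F=F_v$. The upper bound in (2) gives $Q_c\ge Q_{c-1}(1-F(m))$, and hence $Q_{c-1}^\theta-Q_c^\theta\le\theta Q_{c-1}^\theta F(m)$. Using (1), and then the lower bound in (2),
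$$\begin{aligned}
r_c&=\frac mz\,Q_{c-1}^\theta+\rho\,\bigl(Q_{c-1}^\theta-Q_c^\theta\bigr)\,\mathbb P(I>c)\\
&\le\frac{Q_{c-1}^\theta}{z}\Bigl[m+\frac\kappa2(z-m)F(m)\Bigr]\le\frac{Q_{c-1}^\theta F(m)}{F(z)}\le\frac{Q_{c-1}-Q_c}{F(z)}.
\end{aligned}$$
The last expression is $\mathbb P(J=c\mid h_v(Z)=1)$, because $h_v(X_c)=1$ implies $h_v(Z)=1$.

Give $J$ its prescribed value when there is one. Otherwise draw it with probabilities proportional to $\mathbb P(J=c\mid h_v(Z)=1)-r_c$, where $r_\infty=0$. Then $J$ has the correct conditional distribution. Finally, draw $h_v$ from its distribution given $J$ and $h_v(Z)=1$. ∎

**Proof of Theorem 3.1.** The first inequality follows from monotonicity. For the second, write $S=\{s_1,\dots,s_k\}$ and assume $w\notin S$.

*Step 1: Disjoint cascades.* For $W\subseteq V\setminus S$, let $A^W$ be the final set from $S$ when the nodes of $W$ are deleted. Define $O_1^W,\dots,O_k^W$ in turn: $O_c^W$ is the final set from $s_c$ when we delete $W$, the other seeds, and $O_1^W,\dots,O_{c-1}^W$. These sets are disjoint, and $O_c^W\subseteq A^W\cap A(\{s_c\})$. Neither they nor $A^W$ depend on the rules of nodes in $W$.

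Suppose a deleted node $v$ is restored to a cascade. If its rule vanishes on the old final set, that set is still closed and nothing changes. Otherwise $v$ becomes active. For $v\notin W\cup S$, this gives two facts, the second by induction on $c$.

- **(F1)** $v\in A^W$ if and only if $h_v(A^{W\cup\{v\}})=1$.
- **(F2)** Let $J=\min\{c:h_v(O_c^{W\cup\{v\}})=1\}$. Then $O_c^W=O_c^{W\cup\{v\}}$ for $c<J$. If $J<\infty$, then $v\in O_J^W$.

We will show that
$$\mathbb P\Bigl(w\in\bigcup_cO_c^\emptyset\Bigr)\ge\rho\,\mathbb P(w\in A(S)),\tag{5}$$
which implies the theorem.

*Step 2: A backward path.* We handle cycles by deleting visited nodes, as in the self-avoiding walk recursion of Weitz (2006).

Consider any sequence $(v_0=w,v_1,\dots,v_i)$ of distinct non-seed nodes, and let $W_i=\{v_0,\dots,v_i\}$. When $h_{v_i}(A^{W_i})=1$, attach a triple $(U_i,\xi_i,\chi_i)$ to this sequence. Draw it from its conditional distribution given $h_{v_i}$ in Lemma A.1, applied with $Z=A^{W_i}$ and $X_c=O_c^{W_i}$. Different sequences use independent auxiliary randomness. Write $I_i,N_i,J_i$ for the corresponding indices.

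If $w\in A(S)$, start at $v_0=w$ and repeatedly set $v_{i+1}=U_i$. Since $U_i\in A^{W_i}$, fact (F1) lets us continue until a seed is reached. The nodes are distinct, so this produces a finite path $\Gamma=(v_0,\dots,v_L)$ with $v_L\in S$.

*Step 3: Conditioning on the path.* Fix a possible path $(v_0,\dots,v_L)$, and let $\omega$ denote the rules of all nodes outside $W_{L-1}$. We claim that, given $\omega$ and $\Gamma=(v_0,\dots,v_L)$, the pairs $(\xi_i,\chi_i)$ for $i<L$ are independent, each with law $\mu=\operatorname{Unif}[0,1]\otimes\operatorname{Bernoulli}(\rho)$.

The path event is $\bigcap_{i<L}\mathcal E_i$, where
$$\mathcal E_i=\{h_{v_i}(A^{W_i})=1,\ U_i=v_{i+1}\}.$$
Let $\mathcal G_i$ be generated by $\omega$ and by the rules and triples at positions $l>i$ of the fixed path. It determines $A^{W_i}$ and all $O_c^{W_i}$. It is independent of $h_{v_i}$, because $v_i$ is deleted at all those positions.

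On $\bigcap_{l>i}\mathcal E_l$, fact (F1) gives $v_l\in A^{W_{l-1}}\subseteq A^{W_i}$ for $i<l<L$. Thus $A^{W_i}$ equals the final set from $S\cup\{v_{i+1},\dots,v_{L-1}\}$ with $W_i$ deleted. That set is a function of $\omega$ alone. Let $z_i(\omega)$ be its total weight into $v_i$. On the same event, Lemma A.1 gives, for any measurable set $C_i$,
$$\mathbb P\bigl(\mathcal E_i,\ (\xi_i,\chi_i)\in C_i\mid\mathcal G_i\bigr)=F_{v_i}(z_i(\omega))\,\frac{b_{v_{i+1}v_i}}{z_i(\omega)}\,\mu(C_i).$$
The factor multiplying $\mu(C_i)$ depends only on $\omega$. Applying this identity for $i=0,1,\dots,L-1$ in turn proves the claim.

*Step 4: One coin.* Call $Y_c=O_c^{W_{L-1}}$ the *reference sets*. They are functions of $\omega$. Let $N_i^\circ$ be the value that $N_i$ would take if computed from $\xi_i$ and the reference sets. Put
$$c^*=\min_{i<L}N_i^\circ,$$
and let $i^*$ be the smallest index attaining this minimum.

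The index $i^*$ depends only on the path, $\omega$ and the $\xi_i$. By Step 3, the event $\chi_{i^*}=1$ has conditional probability $\rho$. It remains to show that this event implies $w\in\bigcup_cO_c^\emptyset$.

Assume $\chi_{i^*}=1$, and let $j=\min_{i<L}J_i$. Restore the nodes $v_{L-1},v_{L-2},\dots$ one at a time. Fact (F2) gives
$$O_c^{W_i}=Y_c\qquad\text{for all }i<L\text{ and }c<j.\tag{6}$$

We first show that $j$ is finite and $j\le c^*$. There are two cases.

- Suppose $c^*=\infty$. At position $L-1$ the actual sets are the reference sets, so $N_{L-1}=\infty$. Also $I_{L-1}<\infty$, because $U_{L-1}$ is a seed. Property 2 gives $J_{L-1}<\infty$.
- Suppose $c^*<\infty$ and, for contradiction, $j>c^*$. The number $Q_c$ depends only on the first $c$ sets, so (6) gives $N_{i^*}=c^*$. If $I_{i^*}\le c^*$, property 2 gives $J_{i^*}\le c^*$. Otherwise property 3 gives $J_{i^*}=c^*$. Both contradict $j>c^*$.

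Now take any $i$ with $J_i=j$, and suppose $i>0$. By (F2), $U_{i-1}=v_i$ lies in $O_j^{W_{i-1}}$, so $I_{i-1}=j$. Whether $N_{i-1}\ge j$ depends only on $\xi_{i-1}$ and the first $j-1$ sets, which are reference sets by (6). Since $N^\circ_{i-1}\ge c^*\ge j$, we get $N_{i-1}\ge j$. Property 2 now gives $J_{i-1}=j$.

Repeating this argument yields $J_0=j$, and (F2) gives $w\in O_j^\emptyset$. Averaging over $\omega$ and summing over paths proves (5). ∎

### A.3 Section 4 Proofs

The lower bounds use critical trees. For an integer $r\ge2$, put $\tau=(r-1)/(2r)$. We will need the inequality
$$1-(1-y/r)^r\le\frac y{1+\tau y}\qquad(0\le y\le r).\tag{7}$$
To prove it, consider $r$ independent trials with success probability $y/r>0$. Given at least one success, the first success has mean position at most $(r+1)/2$. So the conditional mean number of successes is at least $1+\tau y$, which is (7).

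Choose $b$ with $F(b)=1/r$. Take a complete $r$-ary tree of depth $T$, with edges of weight $b$ directed towards the root and all thresholds distributed as $F$. Let $x_T$ be the probability that the root is activated when all leaves are seeds.

**Lemma A.2.** *If $F$ is regular and $0<C<1/\kappa(F)$, there are $r$ and $T$ with $x_T>C/(\tau T)$.*

*Proof.* Rescale so that $f(0)=1$. Then $F(x)=x-\kappa x^2/2+o(x^2)$. We have $x_0=1$ and $x_{t+1}=\phi(x_t)$, where
$$\phi(x)=\mathbb EF\bigl(b\cdot\operatorname{Bin}(r,x)\bigr)=x-d_rx^2+O(x^3),\qquad d_r=\binom r2\bigl(2F(b)-F(2b)\bigr)\ge0.$$
As $r\to\infty$, we have $rb\to1$, $d_r\to\kappa/2$ and $\tau\to1/2$. Fix $r$ with $d_r<\tau/C$.

Subadditivity gives $0<\phi(x)\le x$ on $(0,1]$. So either $x_t$ has a positive limit, or $x_t\to0$ and $1/x_{t+1}-1/x_t\to d_r$. In both cases $\limsup_T1/(Tx_T)\le d_r<\tau/C$. ∎

**Proof of Theorem 4.2.** The upper bound is Theorem 4.1. For the lower bound, fix $0<C<1/\kappa(F)$ and take $r,T,b$ from Lemma A.2.

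*The network.* Take a complete $D$-ary tree of depth $T$, with $n_0$ nodes and edges directed towards the root. Add $rK$ new nodes whose only parent is the root. All weights equal $b$. For a tree node $v$, let $L_v$ be the set of leaves of its subtree. If $v$ has depth $j$, then
$$\sigma(L_v)\le n_0+Kr^{-j}.\tag{8}$$

*A random seed set.* For a leaf $v$, put $S(v)=\{v\}$. For any other tree node, draw $r$ parents uniformly with replacement. Let $S(v)$ be the union of independent copies of $S(u)$, one for each draw $u$. Let $S$ be the set obtained at the root.

As $D\to\infty$, with probability tending to one no draw is repeated, and then $S$ is the leaf set of a complete $r$-ary subtree. So we can fix $D$ and $C'>C$ such that, for every $K$,
$$\mathbb E\sigma(S)\ge\frac{C'K}{\tau T}.\tag{9}$$

*Coverage functions are small on $S$.* The following estimate is of the kind used for percolation on trees by Lyons (1992). Fix a set $R$ containing at least one leaf. Put $q_v=\mathbb P(S(v)\cap R\ne\emptyset)$, and define
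$$H_j=\Bigl(\frac rD\Bigr)^j\sum_{\operatorname{depth}(v)=j}q_v,\qquad m_j=\Bigl(\frac rD\Bigr)^j\sum_{\operatorname{depth}(v)=j}\mathbf 1(L_v\cap R\ne\emptyset).$$
By (7), $q_v\le y_v/(1+\tau y_v)$, where $y_v=(r/D)\sum_{u\in P(v)}q_u$. Apply Jensen's inequality over the nodes of depth $j$ with $L_v\cap R\ne\emptyset$. This gives
$$H_j\le\frac{H_{j+1}}{1+\tau H_{j+1}/m_j},\qquad\text{that is,}\qquad\frac1{H_j}\ge\frac1{H_{j+1}}+\frac\tau{m_j}.$$
Summing over $j<T$ and using Cauchy–Schwarz,
$$\mathbb P(S\cap R\ne\emptyset)=H_0\le\frac1{\tau T^2}\sum_{j<T}m_j.$$
If $R$ contains no leaf, both sides are zero.

Let $g\le\sigma$ be a coverage function. Multiply the last bound by $\nu_R$, sum over $R$, and use (8):
$$\mathbb Eg(S)\le\frac1{\tau T^2}\sum_{j<T}\Bigl(\frac rD\Bigr)^j\sum_{\operatorname{depth}(v)=j}g(L_v)\le\frac{K+r^Tn_0}{\tau T}.$$
For large $K$, this and (9) rule out $\sigma\le Cg$. ∎

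### A.4 Section 5 Proofs

Generate the odds rules $h_v$ of $M$ and $h'_v$ of $M'$ from the same variables $E_{uv}$ and $\Theta_v$.

**Lemma A.3.** *For every seed $s$, we have $\mathbb P\bigl(A(\{s\})\ne A'(\{s\})\bigr)\le4n^3\delta$.*

*Proof.* *One test.* We first show that, for fixed $v$ and $X$,
$$\mathbb P\bigl(h_v(X)\ne h'_v(X)\bigr)\le|a_v(X)-a'_v(X)|+2n\delta.\tag{10}$$
If $a_v(X)$ or $a'_v(X)$ is zero, this is immediate. Otherwise write $a,a',o,o'$ for the values at $X$. Put $\ell_u=p_{uv}/p_v(X)$ and $\ell'_u=p'_{uv}/p'_v(X)$ for $u\in X$. The first rule tests whether $E_{uv}\le\Theta_v\,o\,\ell_u$ for some $u$ with $\ell_u>0$.

Replacing $o$ by $o'$ gives a nested event, so it changes the outcome with probability $|a-a'|$. Next replace $\ell$ by $\ell'$, and put $d=\frac12\|\ell-\ell'\|_1$. If $o'=\infty$, nothing changes. Otherwise $\sum_u\max(\ell_u,\ell'_u)=1+d$, so the outcome changes with probability
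$$2\Bigl[\frac1{1+o'}-\frac1{1+o'(1+d)}\Bigr]\le2a'd.$$
Now $a'\le p'_v(X)$ and $d\le\sum_{u\in X}|p_{uv}-p'_{uv}|/p'_v(X)$. Also $|p_{uv}-p'_{uv}|\le\delta$, because $p_{uv}=\mathbb P_u(v\in A_1)$. This proves (10).

*The first disagreement.* For $v\ne s$, let $X_{v,t}$ be the active set at time $t$ in the $M$-cascade from $s$ with $v$ deleted. It is independent of $(h_v,h'_v)$. If the two traces first differ at time $t+1$, at a node $v$, then their common active set at time $t$ is $X_{v,t}$. Hence
$$\mathbb P(\text{the traces differ})\le\sum_{v\ne s}\sum_{t<n}\mathbb P\bigl(h_v(X_{v,t})\ne h'_v(X_{v,t})\bigr).\tag{11}$$

*Activation probabilities along the trace.* Fix $v$ and put $X_{v,-1}=\emptyset$. Define
$$q_i=\frac{a_v(X_{v,i})-a_v(X_{v,i-1})}{1-a_v(X_{v,i-1})},$$
with $0/0=0$, and define $q'_i$ in the same way from $a'_v$. Then $1-a_v(X_{v,t})=\prod_{i\le t}(1-q_i)$, and likewise for $a'_v$. Telescoping the difference of these products gives
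$$\mathbb E|a_v(X_{v,t})-a'_v(X_{v,t})|\le\sum_{i\le t}\mathbb E\bigl[(1-a_v(X_{v,i-1}))\,|q_i-q'_i|\bigr].\tag{12}$$

Given the deleted cascade, $1-a_v(X_{v,i-1})$ is the probability that $v$ is inactive at time $i$ in the full cascade. On that event, the two histories agree up to time $i$. So term $i$ of (12) equals $\sum_H\mathbb P_s(H)|q_i-q'_i|$, summed over histories $H$ up to time $i$ in which $v$ is inactive.

With $P=\mathbb P_s(H)$ and $P'=\mathbb P'_s(H)$, we have the identity
$$P(q_i-q'_i)=(1-q'_i)\bigl[Pq_i-P'q'_i\bigr]-q'_i\bigl[P(1-q_i)-P'(1-q'_i)\bigr].$$
The two brackets are the differences between the models' probabilities of $H\cap\{v\in A_{i+1}\}$ and of $H\cap\{v\notin A_{i+1}\}$. Their absolute values sum over $H$ to at most $2\delta$.

Thus (12) is at most $2n\delta$. By (10), each of the at most $n^2$ terms in (11) is at most $4n\delta$. ∎

**Proof of Theorem 5.1.** Define $\lambda$ from the odds rules of $M$, as $\lambda'$ is defined from those of $M'$. Lemma A.3 gives $|\lambda(S)-\lambda'(S)|\le4n^4\delta|S|$. Both functions are at least $|S|$, so $\lambda\le\gamma\lambda'$ and $\lambda'\le\gamma\lambda$.

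Theorem 3.1 with $\theta=2$ gives $\lambda\le\sigma\le(4/\kappa)\lambda$. Monotonicity of the rules of $M'$ gives $\lambda'\le\sigma'$. Together these prove (3).

Under a cardinality constraint, the greedy algorithm attains a $1-1/e$ fraction of the optimum of a nonnegative monotone submodular function (Nemhauser et al., 1978). If $S^*$ is optimal for $\sigma$, then
$$\sigma(\hat S)\ge\frac{\lambda'(\hat S)}\gamma\ge\Bigl(1-\frac1e\Bigr)\frac{\lambda'(S^*)}\gamma\ge\Bigl(1-\frac1e\Bigr)\frac{\kappa}{4\gamma^2}\,\sigma(S^*).$$

For the last claim, $\sigma'$ is monotone and submodular because its threshold cdfs are concave (Mossel and Roch, 2010; Kagan et al., 2024). Apply (3) in both directions. ∎

**Proof of Proposition 5.1.** Take the $r$-ary tree of Lemma A.2, with $n_0$ nodes. Add $rK$ nodes whose only parent is the root, again with weight $b$. If $F$ is supported on $[0,h]$, concavity gives $1/r=F(b)\ge b/h$. So $rb\le h$, as Remark 1 requires.

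In a single-seed cascade, no node has two active parents. The IC model with all edge probabilities $1/r$ therefore has the same single-seed trace distributions.

Let $S$ be the set of leaves. Under the IC model, the activation probability $y_t$ at height $t$ satisfies $1/y_{t+1}\ge1/y_t+\tau$, by (7). Thus $\sigma_{\rm IC}(S)\le n_0+K/(\tau T)$, while $\sigma(S)\ge Kx_T$. Since $x_T>C/(\tau T)$, a large $K$ proves the claim. ∎

**Proof of Corollary 5.1.** Rescale the weights and threshold at each node so that $f_v(0)=1$. Then $F_v$ is $1$-Lipschitz, and convexity of $\Lambda_v$ gives $1-F_v(x)\le e^{-x}$.

Fix $\varepsilon\in(0,1/2)$ and let $\ell=\lceil\log(1/\varepsilon)\rceil$. Group the regular models on $V$ by the integers
$$\bigl\lfloor n\min(b_{uv},\ell)/\varepsilon\bigr\rfloor\quad\text{and}\quad\bigl\lfloor F_v(i\varepsilon)/\varepsilon\bigr\rfloor,\qquad u,v\in V,\quad 0\le i\le\lceil\ell/\varepsilon\rceil.$$
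Choose one model from each nonempty group. This gives a family $\mathcal N$ with $\log|\mathcal N|=\operatorname{poly}(n,1/\varepsilon)$.

Truncating the weights at $\ell$ changes each $a_v(X)$ by at most $\varepsilon$. So two models in the same group have activation functions within $O(\varepsilon)$ of each other, uniformly in $v$ and $X$. Apply (11) to the rules $\mathbf 1(\zeta_v\le a_v(X))$, with shared uniform variables $\zeta_v$. It shows that their single-seed trace distributions are within $O(n^2\varepsilon)$ in total variation.

We use the minimum-distance estimator (Devroye and Lugosi, 2001, Chapter 6). From $N$ independent samples, with probability at least $1-\alpha$, it selects a member of $\mathcal N$ whose total variation distance from the sampling distribution is at most three times the best distance in $\mathcal N$, plus $O\bigl(\sqrt{\log(2|\mathcal N|/\alpha)/N}\bigr)$.

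A trace reveals its seed, so this distance is the average over $s$ of $\operatorname{TV}(\mathbb P_s,\mathbb P'_s)$. Hence
$$\delta=O\Bigl(n^3\varepsilon+n\sqrt{\log(2|\mathcal N|/\alpha)/N}\Bigr).$$
Take $\varepsilon$ to be a small constant multiple of $\eta/n^7$, and $N$ a large constant multiple of $n^{10}\eta^{-2}\log(2|\mathcal N|/\alpha)$. Then $4n^4\delta\le\eta$. ∎
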